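# On two groupings of one alphabet and Ritt-type theorems for Tsallis relative entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsallis relative entropy was characterized in *S. Furuichi, IEEE Trans. Inform. Theory, Vol. 51, pp. 3638–3645 (2005)* by continuity, symmetry and a rule for grouping letters into blocks of equal size. We ask which functions can be grouped with two block sizes, neither of which divides the other. For strictly positive distributions we find all of them, without assuming symmetry, regularity or a particular weight function. There are three consequences.

*Uniqueness*: On $mn$ letters, with $m,n\ge2$ coprime, a nonnegative function that vanishes on equal distributions and can be grouped by both $m$ and $n$ is a multiple of a Tsallis relative entropy of real order, limiting orders included. Six letters suffice.

*Factorization*: For a fixed multiplicative weight, factorization into indecomposable groupings is unique up to units and exchanges of explicitly known factors.

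*Commutation*: For order $q\ne0,1$, the grouping rules for $m\times n$ and $n\times m$ arrays force a multiple of Tsallis relative entropy if and only if $m$ and $n$ are multiplicatively independent.

## I. Introduction

Relative entropy was characterized by A. Hobson [1] through a grouping axiom. S. Furuichi [2] extended this result to Tsallis relative entropy. His grouping axiom cuts the alphabet into consecutive blocks of equal size, and gives the weight $c^qd^{1-q}$ to a block whose probabilities under the two distributions are $c$ and $d$. It is imposed for all sizes, together with continuity and symmetry.

These hypotheses have since been weakened. E. Gselmann and Gy. Maksa [3] used recursivity, a partial symmetry on three letters and vanishing on equal distributions, with no regularity for $q\neq0,1$. For $q\ne1$, T. Leinster [4] needed only symmetry and the grouping rule for product distributions. For Tsallis entropy of positive order $q\ne1,2$, S. Jäckle and K. Keller [5] showed that the grouping rule suffices by itself when blocks of unequal sizes are allowed. Branching and recursive measures with general weights are treated in [6]–[8], and A. F. Shorrocks [9] derived the weights for smooth symmetric indices that decompose over every partition. All of these results assume either some symmetry or the possibility of merging a single pair of letters.

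If neither is assumed, grouping into equal blocks becomes an associative, noncommutative composition of functions under which alphabet sizes multiply. One block size then imposes very little, since any two functions can be composed. The natural question is: *when does one function have two essentially different groupings?*

The present paper answers this question, allowing an unknown weight function in each grouping. The answer yields a characterization of the whole Tsallis family on a single alphabet, by axioms in which the parameter $q$ does not appear. It also yields counterparts of J. F. Ritt's theorems on composite and commuting polynomials [10]–[12], with Tsallis relative entropy in the role of the power maps.

The arithmetic condition that emerges is the one in A. Cobham's theorem [13]. Integers $m,n\ge2$ are *multiplicatively independent* if they are not powers of a common integer. C. R. Bom and P. Bessa [14] recently met this condition in a different problem, concerning uniform refinements of continuous, unbounded trace-form entropies. Their proof uses the density of the group generated by $\log m$ and $\log n$. We assume neither trace form nor continuity, and our argument rests on the Chinese remainder theorem.

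Section II introduces the composition and the standard functions. Section III reviews the generalized Hobson's axiom and a branching equation. Section IV proves the structure theorem for two groupings and the uniqueness theorem. Section V treats factorization and commutation, and then returns to the generalized Hobson's axiom.

## II. Tsallis relative entropy and composition

### A. Tsallis relative entropy

Fix $k\ge1$ and put $P=(0,\infty)^k$, $J=(0,1)^k$ and $\mathbf 1=(1,\dots,1)$. Operations and strict inequalities in $\mathbb R^k$ are taken coordinatewise. For $x=(x_1,\dots,x_n)\in P^n$ we write $|x|=\sum_i x_i\in P$, and we set
$$\Delta_n=\{x\in P^n:|x|=\mathbf 1\}.$$
A point of $\Delta_n$ is a list of $k$ strictly positive distributions on $n$ ordered letters. For $k=2$ we write $x_i=(a_i,b_i)$ and $x=(A|B)$.

**Definition II.1.** For real $q\ne0,1$, put
$$I_q(A|B)=\frac{\sum_i a_i^qb_i^{1-q}-1}{q(q-1)}.$$
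The limiting cases are $I_1(A|B)=\sum_i a_i\log(a_i/b_i)$ and $I_0(A|B)=I_1(B|A)$.

The Tsallis relative entropy of [2] is $qI_q$. We have $I_q(B|A)=I_{1-q}(A|B)$, and $I_q\ge0$ by Jensen's inequality.

### B. Composition

A function $M:P\to(0,\infty)$ is *multiplicative* if $M(st)=M(s)M(t)$, and *additive* if $M(s+t)=M(s)+M(t)$. A function $\ell$ is *logarithmic* if $\ell(st)=\ell(s)+\ell(t)$. None of these terms implies regularity.

Given a multiplicative $M$, let $\mathcal F_n$ be the space of functions $F:P^n\to\mathbb R$ such that
$$F(sx_1,\dots,sx_n)=M(s)F(x_1,\dots,x_n)\qquad(s\in P).$$
We call such a function *homogeneous*, and call $n$ its *degree*. Every function on $\Delta_n$ has a unique homogeneous extension, with which we identify it.

**Definition II.2.** For $F\in\mathcal F_n$ and $G\in\mathcal F_m$, define $F\circ G\in\mathcal F_{nm}$ by
$$(F\circ G)(x)=F(|X_1|,\dots,|X_n|)+\sum_{i=1}^nG(X_i),$$
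where $X_1,\dots,X_n$ are the consecutive blocks of $m$ letters of $x$.

Composition is associative, and $F\circ G=F'\circ G$ implies $F=F'$. For matching degrees,
$$(F-F')\circ(G-G')=F\circ G-F'\circ G'.\tag{1}$$
The functions $E=\kappa M$ of degree one are called *units*. They form a group with $E^{-1}=-E$, and
$$E\circ F=F+\kappa M(|x|),\qquad F\circ E=F+\kappa\sum_iM(x_i).\tag{2}$$

A *transfer at the cut $p$* replaces $(x_p,x_{p+1})$ by another pair in $P^2$ with the same sum.

**Lemma II.3.**

1. A function on $P^n$ that is unchanged by all transfers depends only on $|x|$.
2. If $F\circ G=F'\circ G'$ and $\deg G$ divides $\deg G'$, then $G'=R\circ G$ and $F=F'\circ R$ for some homogeneous $R$.
3. If $M(x)+M(y)$ depends only on $x+y$, then $M$ is additive or $M\equiv1$.

*Proof:* 1) For sufficiently small $\varepsilon\in P$, transfers at the cuts $1,\dots,n-1$ turn $x$ into $(\varepsilon,\dots,\varepsilon,|x|-(n-1)\varepsilon)$. One $\varepsilon$ serves for any two given points.

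2) Vary the first block $X$ of length $\deg G'$, keeping fixed the sums of its sub-blocks $Y_j$ of length $\deg G$. The hypothesis shows that $G'(X)-\sum_jG(Y_j)$ does not change. It is therefore a function $R$ of those sums, and $G'=R\circ G$. Cancelling $G$ on the right gives $F=F'\circ R$.

3) We have $M(x)+M(y)=\theta M(x+y)$ with $\theta=2M(\mathbf 1/2)$. Hence $\theta^2M(x+y+z)=M(x)+M(y)+\theta M(z)$. Symmetry in $x$ and $z$ shows that $\theta=1$ or $M$ is constant. ∎

### C. Standard functions

**Definition II.4.** A *datum* for $M$ is a triple $(g,\beta,\lambda)$ of the following kind.

- If $M$ is additive or $M\equiv1$, then $g=M\ell$ with $\ell$ logarithmic. Otherwise $g$ is a constant multiple of $M$.
- The function $\beta\in\mathcal F_2$ is antisymmetric and additive in each variable.
- If $M$ is additive, then $\lambda$ is a constant multiple of $M$. Otherwise $\lambda=0$.

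Put
$$\Phi_r(x)=\sum_{i=1}^rg(x_i)+\sum_{i<j}\beta(x_i,x_j)+\sum_{i=1}^r i\,\lambda(x_i).$$
A function $T\in\mathcal F_r$ is *standard* with this datum if $T-\Phi_r$ depends only on $|x|$.

Let $g_r=rg$ if $M\equiv1$, and $g_r=g$ otherwise. Then $T_r=\Phi_r-g_r(|x|)$ is homogeneous. The standard functions of degree $r$ with the given datum are therefore $T_r+\kappa M(|x|)$, $\kappa\in\mathbb R$.

**Proposition II.5.** Let $T$ be standard with datum $(g,\beta,\lambda)$.

1. A transfer $(x,y)\to(x',y')$ at any cut changes $T$ by $\Phi_2(x',y')-\Phi_2(x,y)$.
2. Composing $T$ with units on either side gives a standard function.
3. If $\deg T=\mu\nu$, then $T=T'\circ T_\mu$ with $T'$ standard of degree $\nu$.

*Proof:* Part 1 follows from the additivity properties of $\beta$ and $\lambda$, and part 2 from Eq. (2). For part 3, let $y_j$ be the sum of the $j$-th block $X_j$ of length $\mu$. Up to a function of $|x|$, the difference $T(x)-\sum_jT_\mu(X_j)$ equals
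$$\sum_jg_\mu(y_j)+\sum_{i<j}\beta(y_i,y_j)+\mu\sum_jj\,\lambda(y_j).$$
Thus $T'$ has the datum $(g_\mu,\beta,\mu\lambda)$. ∎

**Remark II.6.** Since $\beta(2x,2y)=4\beta(x,y)$, we have $\beta=0$ unless $M(2\cdot\mathbf 1)=4$. In particular $\beta=0$ for $M(a,b)=a^qb^{1-q}$. The function $I_q$ is standard for this weight, and $I_q\circ I_q=I_q$ in all degrees. For $q\ne0,1$, the standard functions on $\Delta_r$ are exactly the functions $cI_q+c'$.

The other two terms of a datum do occur. For $M=a$, the term with $\lambda$ gives the mean $\sum_i ia_i$. For $M=ab$, the term with $\beta$ can be $\sum_{i<j}(a_ib_j-a_jb_i)$, a signed Gini index. The decomposability of the Gini index over non-overlapping groups is classical [15].

## III. Review of the generalized Hobson's axiom and the branching equation

Let $k=2$ and $M(a,b)=a^qb^{1-q}$, and let $D^{(n)}$ be a function of two distributions on $n$ letters. In our notation, the conditions of [2] read as follows.

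**Axiom III.1 (Generalized Hobson's axiom [2]).**

- (R1) *Continuity*: every $D^{(n)}$ is continuous.
- (R2) *Symmetry*: every $D^{(n)}$ is invariant under permutations of the letters.
- (R3) *Generalized additivity*: $D^{(nm)}=D^{(n)}\circ D^{(m)}$.

In [2] these conditions are imposed for all $n$ and $m$, with zero probabilities allowed, and they lead to a multiple of $1-\sum_i a_i^qb_i^{1-q}$. Our arguments use positive probabilities only.

We need one fact from the known theory of branching measures [6]–[8], and we prove it in the form required. In its last step, the summation in two orders is the device used in [4], and the ring construction follows B. Jessen, J. Karpf and A. Thorup [16]. We use Cohen's theorem that a complete local ring containing a field has a subfield mapping isomorphically onto its residue field [17, Theorem 28.3].

**Lemma III.2.** Let $k\ge1$, let $M$ be multiplicative and let $\phi\in\mathcal F_2$. Suppose that, for some functions $\alpha$ and $\gamma$,
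$$\phi(x,y)+\alpha(x+y,z)=\phi(y,z)+\gamma(x,y+z)\qquad(x,y,z\in P).\tag{3}$$
Then $\phi$ is standard.

*Proof:* *Step 1: reduction to a cocycle.* For $r<s<t$ in $\mathbb R^k$, write $f[r,s,t]=f(s-r,t-s)$. Eq. (3) becomes
$$\phi[t_0,t_1,t_2]+\alpha[t_0,t_2,t_3]=\phi[t_1,t_2,t_3]+\gamma[t_0,t_1,t_3].$$
Fix $u,u',v,v'\in P$ with $u,u'<v,v'$, and put
$$\square f(r)=f[r,u,v]-f[r,u,v']-f[r,u',v]+f[r,u',v'].$$
Then $\square\alpha(t_0)=\square\phi(t_1)$ whenever $t_0<t_1<u,u'$. For small $\varepsilon\in P$ this gives
$$\square\alpha(0)=\square\phi(\varepsilon)=\square\alpha(-\mathbf 1)=\square\phi(0).$$

Put $\Theta(u,v)=(\alpha-\phi)(u,v-u)$. We have shown that $\Theta(u,v)-\Theta(u,v')$ does not depend on $u$. Define $h_1(v)=\Theta(u,v)-\Theta(u,\mathbf 1)$ with $u$ small. Then $\Theta(u,v)-h_1(v)$ depends only on $u$. The same argument applies with the letters in reverse order, so
$$\alpha(u,z)=\phi(u,z)+h_1(u+z)-h_2(u),\qquad \gamma(x,u)=\phi(x,u)+h_3(x+u)-h_4(u)$$
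for some functions $h_2,h_3,h_4$.

Write $\partial f(x,y,z)=f(x,y)+f(x+y,z)-f(y,z)-f(x,y+z)$. For $\psi_0=\phi-h_2(x+y)$, Eq. (3) gives
$$\Omega(x,y,z):=\partial\psi_0(x,y,z)=f_1(x+y+z)+f_2(y+z),$$
where $f_1=h_3-h_1$ and $f_2=h_2-h_4$. Every function of the form $\partial\psi_0$ satisfies
$$\Omega(y,z,t)-\Omega(x+y,z,t)+\Omega(x,y+z,t)-\Omega(x,y,z+t)+\Omega(x,y,z)=0.$$
With $v=y+z$, this reads
$$f_1(x+v)+f_2(v)=f_1(x+v+t)-f_1(v+t).$$
For any $v,v'$ we can choose $t,t'$ with $v+t=v'+t'$. Hence the left side depends only on $x$, and we call it $-\lambda(x)$. Since $-\lambda(x)=f_1(x+u)-f_1(u)$ for every $u\in P$, the function $\lambda$ is additive. Therefore $\psi(x,y)=\psi_0(x,y)+\lambda(x)$ satisfies $\partial\psi=0$.

Let $\beta$ and $\sigma$ be the antisymmetric and symmetric parts of $\psi$. The identity
$$\partial\psi(x,y,z)-\partial\psi(x,z,y)+\partial\psi(z,x,y)=0$$
says that $\beta(x+y,z)=\beta(x,z)+\beta(y,z)$. Thus $\partial\beta=\partial\sigma=0$, and for some function $h$,
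$$\phi(x,y)=\sigma(x,y)+\beta(x,y)+\lambda(x)+2\lambda(y)+h(x+y).\tag{4}$$

*Step 2: homogeneity.* The function $\phi(x,y)-\phi(y,x)=2\beta(x,y)+\lambda(y)-\lambda(x)$ is homogeneous. So is its value at $(2x,2y)$, which is $8\beta(x,y)+2(\lambda(y)-\lambda(x))$. Hence $\beta$ and $\lambda(y)-\lambda(x)$ are both homogeneous. Taking $y=2x$ shows that $\lambda$ is a multiple of $M$, and so it vanishes unless $M$ is additive.

By Eq. (4), for fixed $s$ the function $\sigma(sx,sy)-M(s)\sigma(x,y)$ depends only on $x+y$. It is annihilated by $\partial$, so it is a constant $\kappa(s)$. These constants satisfy $\kappa(st)=\kappa(s)+M(s)\kappa(t)$.

If $M\not\equiv1$, symmetry in $s$ and $t$ gives $\kappa=c_0(1-M)$, and we put $\sigma_0=\sigma-c_0$. If $M\equiv1$, then $\kappa$ is logarithmic, and we put $\sigma_0=\sigma-\kappa(x)-\kappa(y)+\kappa(x+y)$. In both cases $\sigma_0$ is symmetric and homogeneous, and $\partial\sigma_0=0$.

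*Step 3: the symmetric part.* The addition
$$(x,\xi)+(y,\eta)=(x+y,\ \xi+\eta+\sigma_0(x,y))$$
on $P\times\mathbb R$ is associative, commutative and cancellative. Adding $(sx,0),(sy,0),(tx,0),(ty,0)$ in two orders gives
$$\{M(s)+M(t)-M(s+t)\}\,\sigma_0(x,y)=\{M(x)+M(y)-M(x+y)\}\,\sigma_0(s,t).$$
If $M$ is not additive, $\sigma_0$ is therefore a multiple of $M(x)+M(y)-M(x+y)$, and Eq. (4) shows that $\phi$ is standard.

If $M$ is additive, the product $(x,\xi)(y,\eta)=(xy,M(x)\eta+M(y)\xi)$ distributes over this addition. The formal differences then form a commutative unital ring $\mathcal R$ containing $P\times\mathbb R$. The first coordinate induces a surjective homomorphism $\pi:\mathcal R\to\mathbb R^k$. Its kernel consists of the differences $(x,\xi)-(x,\xi')$ and has square zero. Its fibre over $x\in P$ is $\{x\}\times\mathbb R$.

Idempotents and invertibility lift through a nilpotent ideal. Hence $\mathcal R$ is a product of $k$ local $\mathbb Q$-algebras, each with residue field $\mathbb R$ and with maximal ideal of square zero. By Cohen's theorem, $\pi$ has a section that is a ring homomorphism. Write it on $P$ as $x\mapsto(x,-g(x))$. Then
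$$\sigma_0(x,y)=g(x)+g(y)-g(x+y),\qquad g(xy)=M(x)g(y)+M(y)g(x).$$
Thus $g/M$ is logarithmic, and $\phi$ is standard. ∎

## IV. Axiomatic characterization by two groupings

### A. Structure theorem for two groupings

The following condition concerns one function on one alphabet.

**Axiom IV.1 (Grouping by $m$).** Let $m$ divide $N$, with $1<m<N$. A function $D:\Delta_N\to\mathbb R$ satisfies $(\mathrm G_m)$ if there are functions $G:\Delta_{N/m}\to\mathbb R$, $H:\Delta_m\to\mathbb R$ and $w:J\to\mathbb R$ such that
$$D(x)=G(|X_1|,\dots,|X_{N/m}|)+\sum_iw(|X_i|)\,H\!\left(\frac{X_i}{|X_i|}\right),$$
where the $X_i$ are the consecutive blocks of $m$ letters.

Nothing is assumed about $G$, $H$ or the weight $w$. For two block sizes we use the notation
$$d=\gcd(m,n),\qquad \mu=m/d,\qquad\nu=n/d,\qquad L=d\mu\nu.$$

**Theorem IV.2.** Let $m$ and $n$ be divisors of $N$, neither dividing the other. A function $D:\Delta_N\to\mathbb R$ satisfies $(\mathrm G_m)$ and $(\mathrm G_n)$ if and only if, for some multiplicative $M$,
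$$D=U\circ T\circ V,\tag{5}$$
where $U\in\mathcal F_{N/L}$, $V\in\mathcal F_d$, and $T\in\mathcal F_{\mu\nu}$ is standard.

Unless $D$ depends only on the sums of its blocks of length $L$, one can take $M$ so that both given weights are constant multiples of it. If both groupings have the same multiplicative weight, that weight can always be taken as $M$.

*Proof:* Eq. (5) implies both conditions by Proposition II.5.3.

Conversely, let $(G,H,w)$ and $(G',H',w')$ be the groupings by $m$ and $n$. The integers $\mu,\nu\ge2$ are coprime, so we may assume $\nu\ge3$. For $|X|<\mathbf 1$ put $\hat H(X)=w(|X|)H(X/|X|)$, and define $\hat H'$ in the same way.

Divide the alphabet into consecutive *cells* of $d$ letters. A *move* $e$ is a pair $(\xi,\xi')$ of elements of $P^{2d}$ with the same sum, denoted by $|e|$. Applying $e$ at position $r$ replaces the contents $\xi$ of the cells $r,r+1$ by $\xi'$.

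*Step 1: the effect of a move is independent of its position and surroundings.* Fix $e$ with $|e|<\mathbf 1$. For $1\le r<\mu$, let $K_r(Y,Z)$ be the increment of $\hat H$ when $e$ is applied at position $r$. Here $Y$ and $Z$ are the possibly empty strings of cells to the left and to the right, and $|Y|+|e|+|Z|<\mathbf 1$. Define $K'_s(Y',Z')$ from $\hat H'$ for $1\le s<\nu$.

By the Chinese remainder theorem, some position $p$ with $1\le p<\mu\nu$ satisfies $p\equiv r\pmod\mu$ and $p\equiv s\pmod\nu$. A move at $p$ lies inside one block of each grouping, and so changes no block sum. Computing the increment of $D$ in both ways, we obtain
$$K_r(Y,Z)=K'_s(Y',Z'),\tag{6}$$
provided that the two blocks agree on their overlap and their union has sum less than $\mathbf 1$. Indeed, the union has at most $\mu+\nu-2<\mu\nu$ cells, so the remaining mass can be placed outside it.

Take $s=1$, so that $Y'$ is empty. Given admissible pairs $(Y_1,Z)$ and $(Y_2,Z)$, form $Z'$ of the required length by truncating $Z$ or by appending sufficiently small cells. Eq. (6) then gives $K_r(Y_1,Z)=K_r(Y_2,Z)$. Taking $s=\nu-1$ shows in the same way that changing $Z$ has no effect.

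Any admissible pairs $(Y_1,Z_1)$ and $(Y_2,Z_2)$ are joined through $(Y_0,Z_1)$ and $(Y_0,Z_2)$ with $Y_0$ small. Hence every $K_r$ is constant, and likewise every $K'_s$. By Eq. (6), all these constants have a common value $\delta(e)$.

A transfer at a cut not divisible by $L$ is a move inside a block of one of the two groupings. Thus, if $\delta\equiv0$, Lemma II.3.1 shows that $D$ depends only on the sums of its blocks of length $L$. Eq. (5) then holds for every $M$, with $T=0$ and $V=0$. From now on we assume $\delta\not\equiv0$.

*Step 2: the weights.* For $|e|<\mathbf 1$, let $\delta_0(e)$ be the increment of $H'$ on $\Delta_n$ when $e$ is applied at position 1 and the other $n-2d>0$ letters are equal. Step 1 gives
$$\delta(se)=w'(s)\,\delta_0(e)\qquad(s\in J).\tag{7}$$
Every move with sum less than $\mathbf 1$ has the form $se$ with $s\in J$ and $|e|<\mathbf 1$. Hence $\delta_0\not\equiv0$, and $w'(s_0)\ne0$ for some $s_0$.

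For $t\in J$ put $M(t)=w'(s_0t)/w'(s_0)$. Evaluating $\delta(s_0te)$ in two ways by Eq. (7), we find $\delta_0(te)=M(t)\delta_0(e)$. It follows that
$$M(st)=M(s)M(t),\qquad \delta(te)=M(t)\delta(e)\qquad(s,t\in J).$$
In particular $M\not\equiv0$. If $M(t)=0$ for some $t$, then for every $s\in J$ and large $j$ we would have $M(s)^j=M(t)M(s^j/t)=0$, which is impossible. So $M(t)=M(\sqrt t)^2>0$. We extend $M$ to $P$ by $M(s/t)=M(s)/M(t)$, and extend $\delta$ to all moves by homogeneity.

By rescaling, we can choose $X,X'\in\Delta_m$ that differ by a move $e$ with $\delta(e)\ne0$. Then
$$w(s)\{H(X')-H(X)\}=\delta(se)=M(s)\delta(e),$$
so $w$ is a constant multiple of $M$. The same holds for $w'$. If $w$ is itself multiplicative, the constant is 1.

Therefore $\hat H$ and $\hat H'$ extend to homogeneous functions, and $D=G\circ\hat H=G'\circ\hat H'$. By homogeneity, every move $e$ now changes $\hat H$ and $\hat H'$ by $\delta(e)$, with no restriction on the sums.

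*Step 3: the common inner factor.* For $y\in P$ let $\bar y=(y/d,\dots,y/d)\in P^d$. Take a cell $\xi$ with $|\xi|=y$, and replace $\bar y$ by $\xi$ in the second cell of an argument of $\hat H'$. Since $\nu\ge3$, this is both a move at position 1 and a move at position 2. Hence
$$\delta\big((\zeta,\bar y),(\zeta,\xi)\big)=\delta\big((\bar y,\eta),(\xi,\eta)\big)$$
for all cells $\zeta$ and $\eta$. Both sides therefore equal a number $V(\xi)$ depending only on $\xi$, and $V\in\mathcal F_d$.

Every cell has a neighbour in its block. Replacing the cells one at a time, we get $\hat H=H_1\circ V$, where $H_1(y_1,\dots,y_\mu)=\hat H(\bar y_1,\dots,\bar y_\mu)$. Likewise $\hat H'=H_1'\circ V$. Thus
$$D=D_1\circ V,\qquad D_1=G\circ H_1=G'\circ H_1'.$$

*Step 4: the middle factor.* Define $\phi\in\mathcal F_2$ by $\phi(x,y)=\delta\big((\bar z,\bar z),(\bar x,\bar y)\big)$, where $z=(x+y)/2$. A transfer $(x,y)\to(x',y')$ at any cut changes $H_1$ and $H_1'$ by $\phi(x',y')-\phi(x,y)$. The same is then true of $D_1$ at every cut not divisible by $\mu\nu$.

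In particular, $H_1'(x,y,z,\mathbf 1,\dots,\mathbf 1)$ differs from $\phi(x,y)$ by a function of $(x+y,z)$, and from $\phi(y,z)$ by a function of $(x,y+z)$. By Lemma III.2, $\phi$ is standard.

Let $T$ be standard of degree $\mu\nu$ with the same datum, and let $Y_j$ denote the blocks of length $\mu\nu$. By Proposition II.5.1, $D_1-\sum_jT(Y_j)$ is unchanged by transfers inside these blocks. By Lemma II.3.1 it is a function $U$ of their sums. Hence $D_1=U\circ T$. ∎

### B. Uniqueness theorem on a single alphabet

**Theorem IV.3.** Let $k=2$, and let $m,n\ge2$ be coprime. A function $D:\Delta_{mn}\to\mathbb R$ satisfies

- (U1) *Nonnegativity*: $D(A|B)\ge0$,
- (U2) *Vanishing*: $D(A|A)=0$,
- (U3) *Two groupings*: $(\mathrm G_m)$ and $(\mathrm G_n)$ hold,

if and only if $D=cI_q$ for some $c\ge0$ and $q\in\mathbb R$.

*Proof:* The functions $cI_q$ satisfy the three conditions. Conversely, put $N=mn$. In Eq. (5) both $U$ and $V$ are units, so $D$ is standard, with some datum $(g,\beta,\lambda)$. Averaging $D$ with its reversal gives
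$$D^*(x)=\tfrac12\{D(x_1,\dots,x_N)+D(x_N,\dots,x_1)\}=\sum_ig(x_i)+\text{const}.$$
This function satisfies (U1) and (U2). If it is zero, then $D=0$ by (U1). So assume that it is not zero.

Put $\rho_i=b_i/a_i$. We claim that
$$D^*(A|B)=\sum_ia_i^{\epsilon}f(\rho_i),\qquad\epsilon\in\{0,1\},\tag{8}$$
where $f$ is either logarithmic or of the form $c(\chi-1)$ with $\chi$ positive and multiplicative. In each of the following cases, Eq. (8) is obtained by subtracting $D^*(A|A)=0$.

- If $M\equiv1$, take $\epsilon=0$ and $f(\rho)=\ell(1,\rho)$.
- If $M$ is additive, positivity makes it linear, and multiplicativity makes it a coordinate. Interchanging $A$ and $B$ if necessary, we have $M=a$. Take $\epsilon=1$ and $f(\rho)=\ell(1,\rho)$.
- Otherwise $g=cM$ with $c\ne0$, and (U2) shows that $\sum_iM(a_i,a_i)$ is constant. As $N\ge3$, the function $a\mapsto M(a,a)$ satisfies Jensen's equation for small arguments, and hence everywhere by scaling. Being positive, it is affine. Being multiplicative, it equals $a^\epsilon$ with $\epsilon\in\{0,1\}$. Take $\chi(\rho)=M(1,\rho)$.

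Every positive vector $(\rho_i)$ with $\min_i\rho_i<1<\max_i\rho_i$ arises from some pair $(A|B)$. A discontinuous logarithmic function has a dense graph. Applying this fact to $f$ or to $\log\chi$, we see that a discontinuous $f$ would take negative values on both sides of 1, contrary to (U1). Thus $f(\rho)$ is a nonzero multiple of $\log\rho$, or of $\rho^{t}-1$ with $t\ne0$.

In particular $f$ changes sign at 1. If $\epsilon=0$, choose $\rho_1=\dots=\rho_{N-1}$ with $f(\rho_1)<0$, and choose $\rho_N$ close to 1 on the other side. This makes Eq. (8) negative. Hence $\epsilon=1$, so that $M=a^qb^{1-q}$ for some $q$, and $D^*$ is a positive multiple of $I_q$.

By Remark II.6, $\beta=0$. Finally, $D-D^*=\sum_ii\lambda(x_i)+\text{const}$ vanishes whenever $A=B$. Since $\lambda$ is a multiple of $M$ and $M(a,a)=a$, this forces $\lambda=0$ and $D=D^*$. ∎

**Remark IV.4.** The arithmetic hypotheses are necessary. Let $m,n$ be divisors of $N$ strictly between 1 and $N$. Put $r=d$ if $d>1$, and put $r=mn$ if $d=1$ and $mn<N$. With an inner factor of degree $r$, the function
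$$I_q\circ(2I_q)=2I_q(x)-I_q(|X_1|,\dots,|X_{N/r}|)$$
satisfies (U1)–(U3) on $\Delta_N$. It is not symmetric, so it is not a multiple of any $I_{q'}$. Thus the characterization holds exactly when $\gcd(m,n)=1$ and $N=mn$, and six is the smallest such $N$.

## V. Factorization and commutation

In this section the multiplicative weight $M$ is fixed.

### A. Uniqueness of factorization

A homogeneous function of degree at least 2 is *indecomposable* if it is not a composite of two functions of degree at least 2. Every homogeneous function of degree at least 2 is a composite of indecomposable ones.

**Theorem V.1.** Any two factorizations of a homogeneous function into indecomposables are connected by finitely many steps of the following two kinds.

- (a) Replace adjacent factors $F,G$ by $F\circ E,\ E^{-1}\circ G$, where $E$ is a unit.
- (b) Replace adjacent standard factors of distinct prime degrees $p,p'$ by standard factors of degrees $p',p$ with the same composite.

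In particular, the multiset of degrees is unique. The nonstandard factors and their order are unique up to composing each factor with units.

*Proof:* We use induction on the degree, as in the usual proof of Ritt's first theorem [10], [12]. Let $F_1\circ\dots\circ F_r=G_1\circ\dots\circ G_s$ be the two factorizations. We may assume $r,s\ge2$. Put $m=\deg F_r$ and $n=\deg G_s$.

If $m$ divides $n$, Lemma II.3.2 gives $G_s=E\circ F_r$, and $E$ is a unit because $G_s$ is indecomposable. A step (a) makes the last factors equal. We cancel them and use the induction hypothesis. The case in which $n$ divides $m$ is the same.

Otherwise, Theorem IV.2 writes the function as $U\circ T\circ V$. By Proposition II.5.3 and Lemma II.3.2, $F_r=E\circ T_\mu\circ V$ for a unit $E$. Since $\mu\ge2$ and $F_r$ is indecomposable, $V$ is a unit. So $F_r$ is standard, and $m=\mu$ is prime by Proposition II.5.3. Likewise $G_s$ is standard and $n=\nu$ is prime. The same proposition gives
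$$T\circ V=S\circ F_r=S'\circ G_s$$
with $S$ and $S'$ standard of degrees $n$ and $m$. By right cancellation,
$$F_1\circ\dots\circ F_{r-1}=U\circ S,\qquad G_1\circ\dots\circ G_{s-1}=U\circ S'.$$

If $U$ is a unit, absorb it into $S$ and $S'$. Otherwise fix a factorization of $U$ into indecomposables. By induction, the two given factorizations are connected to two that differ only in their final pairs $(S,F_r)$ and $(S',G_s)$. These are related by a step (b). ∎

### B. Commuting pairs

For a datum with $\lambda=0$, put
$$C_r(x)=\sum_ig(x_i)-g(|x|)+\sum_{i<j}\beta(x_i,x_j).$$
If $M\not\equiv1$, these functions are homogeneous, and $C_r\circ C_s=C_{rs}$.

When $M$ is additive, we write $F\simeq F'$ if $F-F'$ is constant on the simplex. In that case units commute with every function, by Eq. (2). When $M$ is not additive, $\simeq$ means equality.

**Theorem V.2.** Let $M\not\equiv1$, $F\in\mathcal F_m$ and $G\in\mathcal F_n$, with $m,n\ge2$. Then $F\circ G=G\circ F$ if and only if at least one of the following holds.

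1. $F\simeq C_m$ and $G\simeq C_n$ for a common datum with $\lambda=0$.
2. $F\simeq R^{\circ i}$ and $G\simeq R^{\circ j}$ for some homogeneous $R$ and some $i,j\ge1$, where $R^{\circ i}$ is the $i$-fold composite.

In particular, statement 1 holds for every commuting pair of multiplicatively independent degrees.

*Proof:* Each statement implies commutation. We prove the converse by induction on $m+n$, assuming $m\le n$.

Suppose that $m$ divides $n$. Lemma II.3.2 gives $G=S\circ F=F\circ S$ for some $S$. If $\deg S\ge2$, the induction hypothesis for the pair $F,S$ gives the conclusion for $F,G$. If $S$ is a unit, then Eq. (2) and Lemma II.3.3 show that $S=0$ or $M$ is additive. Thus $G\simeq F$.

Now suppose that $m$ does not divide $n$. By Theorem IV.2,
$$F\circ G=G\circ F=U\circ T\circ V,\qquad\deg U=\deg V=d,$$
where $T$ has a datum $(g,\beta,\lambda)$. From each of these five functions subtract the function $C_r$ of the same degree belonging to $(g,\beta,0)$. By Eq. (1) the identities are preserved, and it suffices to prove statement 1 for the new pair. After absorbing a unit into $U$, we have $T=\Lambda_{\mu\nu}$, where
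$$\Lambda_r(x)=\sum_{i=1}^r(i-1)\lambda(x_i),\qquad \Lambda_{\mu\nu}=(\nu\Lambda_\mu)\circ\Lambda_\nu=(\mu\Lambda_\nu)\circ\Lambda_\mu.$$
Lemma II.3.2 now provides units $E_i=\kappa_iM$ such that
$$\begin{aligned}F&=E_1\circ\Lambda_\mu\circ V=U\circ(\nu\Lambda_\mu)\circ E_2^{-1},\\ G&=E_2\circ\Lambda_\nu\circ V=U\circ(\mu\Lambda_\nu)\circ E_1^{-1}.\end{aligned}\tag{9}$$

A transfer at the first cut changes $F\circ G$ by the increment of $G$, and changes $G\circ F$ by the increment of $F$. These two increments are therefore equal. By the right-hand expressions in Eq. (9),
$$(\nu-\mu)\lambda(y)+(\kappa_1-\kappa_2)\{M(x)+M(y)\}$$
depends only on $x+y$. If $M$ is additive, this gives $\lambda=0$.

If $M$ is not additive, then $\lambda=0$ by definition, and Lemma II.3.3 gives $E_1=E_2=:E$. In this case we replace $F,G,U,V$ by $E^{-1}\circ F\circ E$, $E^{-1}\circ G\circ E$, $E^{-1}\circ U$, $V\circ E$. By Eq. (2), this only adds to $F$ and $G$ the functions $C_m$ and $C_n$ of the datum $(\kappa_1M,0,0)$.

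In both cases we have reduced the problem to
$$F\simeq0_\mu\circ V\simeq U\circ0_\mu,\qquad G\simeq0_\nu\circ V\simeq U\circ0_\nu,\tag{10}$$
where $0_r$ is the zero function of degree $r$.

For a function $W$ of degree $r$, let $Z(W)$ be the set of fractions $p/r$ such that some transfer at the cut $p$ changes $W$. This set is unaffected by $\simeq$. The function $U\circ0_\mu$ is $U$ evaluated at block sums. Every transfer of those sums is induced by a transfer of the two letters at the boundary, if the other letters in those blocks are small. Hence $Z(U\circ0_\mu)=Z(U)$, and Eq. (10) gives
$$Z(F)=Z(U)=Z(G).\tag{11}$$

If $Z(V)$ had a least element $z$, the other expressions in Eq. (10) would give $\min Z(F)=z/\mu$ and $\min Z(G)=z/\nu$. This contradicts Eq. (11). So $Z(V)$ is empty, and $V(\xi)=\kappa M(|\xi|)$ by Lemma II.3.1.

If $\kappa\ne0$ and $M$ is not additive, Lemma II.3.3 gives $\min Z(F)=1/\mu$ and $\min Z(G)=1/\nu$, again contradicting Eq. (11). In the remaining cases $F\simeq0$ and $G\simeq0$, which proves statement 1. ∎

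### C. A relation to the generalized Hobson's axiom

We can now decide which transposed pairs of instances of (R3) replace the whole of Axiom III.1.

**Theorem V.3.** Let $k=2$, let $M=a^qb^{1-q}$ with $q\ne0,1$, and let $m,n\ge2$. The following statements are equivalent.

1. The integers $m$ and $n$ are multiplicatively independent.
2. For all functions on strictly positive distributions that satisfy
$$D^{(mn)}=D^{(m)}\circ D^{(n)}=D^{(n)}\circ D^{(m)},$$
there is one constant $c$ such that $D^{(r)}=cI_q$ for $r=m,n,mn$.

*Proof:* This $M$ is neither additive nor constant, and $\beta=0$ by Remark II.6. Thus $C_r=cI_q$, and Theorem V.2 shows that statement 1 implies statement 2.

If $m=r^i$ and $n=r^j$, let $R=(I_q)^2$ on $\Delta_r$. The functions $R^{\circ i}$, $R^{\circ j}$ and $R^{\circ(i+j)}$ satisfy the two equations. If $R^{\circ(i+j)}$ were equal to $cI_q$, Lemma II.3.2 would give $(I_q)^2=cI_q+\text{const}$ on $\Delta_r$. This is false, since $I_q$ takes infinitely many values. ∎

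**Remark V.4.** In [3, Section 3], (R3) on positive distributions is regarded as ineffective for alphabets of prime size, and zero probabilities and expansibility are used instead. Theorem V.3 shows that prime sizes are no obstacle. Every $r\ge2$ is multiplicatively independent of 2 or of 3, so for $q\ne0,1$ condition (R3) determines the whole sequence up to one constant.

The analogy with Cobham's theorem is closest for densities. Fix $q\ne0,1$. Let $\mathcal D$ be a real functional of pairs $(u,v)$ of probability densities on $[0,1]$ that are bounded and bounded away from zero. We say that $\mathcal D$ *groups in base $m$* if, for some function $F$ on $\Delta_m$,
$$\mathcal D(u|v)=F(A|B)+\sum_{i=1}^ma_i^qb_i^{1-q}\,\mathcal D(u_i|v_i).$$
Here $a_i,b_i$ are the masses of the $i$-th of $m$ equal subintervals, and $u_i,v_i$ are the conditional densities on it, rescaled to $[0,1]$.

**Proposition V.5.** Let $q\neq0,1$. Suppose that $\mathcal D(1|1)=0$, and that $\mathcal D$ is continuous under almost everywhere convergence of densities with values in a fixed compact subset of $(0,\infty)$. If $\mathcal D$ groups in two multiplicatively independent bases, then for some constant $c$,
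$$\mathcal D(u|v)=c\left(\int_0^1u^qv^{1-q}\,dt-1\right).$$

*Proof:* Let $F$ and $G$ belong to the bases $m$ and $n$. Applying the two rules in either order produces the same conditional terms on the $mn$ subintervals. Hence $F\circ G=G\circ F$, and $F$ is a multiple of $I_q$ by Theorem V.3. Iterating the rule in base $m$ proves the formula for densities that are constant on the $m^j$ equal subintervals. For general $u$ and $v$, their averages over these subintervals converge to them almost everywhere as $j\to\infty$, within the same bounds. Continuity and dominated convergence complete the proof. ∎

## VI. Conclusions

On strictly positive distributions, two groupings whose block sizes do not divide one another leave a function arbitrary only below the greatest common divisor and above the least common multiple of the two sizes. Between these scales it is standard. For coprime sizes $m,n$ on $mn$ letters, nonnegativity and vanishing then single out the Tsallis family and its limiting cases, without prescribing the weight $c^qd^{1-q}$.

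For that weight with $q\ne0,1$, Tsallis relative entropy is, up to units, the only source of nonunique factorization. It is also the only source of commuting pairs that are not iterates of a common function.
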